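# Quantitative stability of multistage stochastic programs with discontinuous conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the change in the optimal value of a multistage stochastic linear program under nonanticipative perturbations of its data. Both processes are assumed to satisfy a recourse condition and a growth condition, and to have moments of some order $k$ exceeding the number $T$ of stages. The usual Lipschitz continuity of the conditional distributions is replaced by a condition in the mean, imposed on the original process only. If its density has finite Fisher information, the error is linear in the $L_p$ size of the perturbation when $1/p+T/k\le 1/2$. For a whole scale of Sobolev and Besov densities we determine the exact worst-case rate. We also show that the recourse and growth conditions alone give no rate.

*Keywords:* Multistage stochastic programming; Quantitative stability; Calm modification; Nested distance; Fisher information

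## 1. Introduction

Let $T\ge3$. This paper is about the stochastic linear program

$$
v(\boldsymbol\xi)=\inf\Big\{\langle c_1,x_1\rangle+\mathbb E\sum_{t=2}^T\langle c_t(\boldsymbol\xi_t),\boldsymbol x_t\rangle:\ x_1\in X_1,\ \boldsymbol x_t\in D_t(\boldsymbol x_{t-1},\boldsymbol\xi_t)\Big\},\tag{1}
$$

where

$$
D_t(x,\eta)=\{u\in X_t:\ A_tu+B_t(\eta)x=h_t(\eta)\}.
$$

The set $X_1\subseteq\mathbb R^n$ is nonempty and bounded, $X_2,\dots,X_T$ are nonempty polyhedra, and $c_t,B_t,h_t$ are affine in $\eta\in\mathbb R^s$. We omit the deterministic first-stage data and write $\boldsymbol\xi^t=(\boldsymbol\xi_2,\dots,\boldsymbol\xi_t)$ and $\boldsymbol\xi=\boldsymbol\xi^T$, so that $\boldsymbol\xi^1$ is empty. The infimum is over policies with integrable cost in which $\boldsymbol x_t$ is a Borel function of $\boldsymbol\xi^t$. In particular, the decisions in $v(\tilde{\boldsymbol\xi})$ may use only the history of $\tilde{\boldsymbol\xi}$.

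Heitsch, Römisch and Strugarek [9] estimated $|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|$ by an $L_p$ distance plus a filtration distance. Pflug and Pichler [13,14] used the nested distance. Both quantities are hard to evaluate. For approximations $\tilde{\boldsymbol\xi}_t=f_t(\boldsymbol\xi^t)$, Küchler [12] obtained a bound involving only a weighted mean of $|\boldsymbol\xi-\tilde{\boldsymbol\xi}|$. He required the conditional distributions of $\boldsymbol\xi$ to be locally Lipschitz functions of the history. Lipschitz conditions of this kind remain standard; see [3,15,18].

Jiang and Chen [10] proposed to avoid such conditions by a second calm modification, under recourse and growth assumptions. Example 3.1 below shows that these assumptions alone give no rate when the perturbed program uses its own history. The question is therefore how much regularity is needed, and what rate it yields.

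Two recent comparisons of the nested distance with the Wasserstein distance are relevant. Blanchet, Larsson, Park and Wiesel [5] give a bound through moduli of continuity, with exponent $1/2$ for Lipschitz conditional distributions. Acciaio, Hou and Pammer [1] obtain the exponent $l/(l+1)$ for densities in $W^{l,1}$. These results allow anticipative couplings, which we do not. On the other hand, they need regularity of both laws, and their exponents are below one.

We answer the question for the following scale of densities. Let $0<\alpha\le1\le q<\infty$. Suppose that $\boldsymbol\xi$ has a density $\rho$ with respect to the product of Lebesgue measure on $\mathbb R^{s(T-2)}$ and a $\sigma$-finite measure for the last stage, and that

$$
\|\rho^{1/q}(\cdot+h)-\rho^{1/q}\|_q\le I|h|^\alpha\qquad\text{for all }h\in\mathbb R^{s(T-2)}\times\{0\}.\tag{2}
$$

With $\alpha=1$, this holds for $q=2$ if $\rho$ has finite Fisher information, and for $q=1$ if $\rho$ has bounded variation. In neither case need the conditional distributions be continuous.

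Let both processes satisfy Assumptions 1 and 2 below and have moments of order $k>T$. We prove that a nonanticipative perturbation of $L_p$ size $\varepsilon$ changes the optimal value by $O(\varepsilon^{\alpha\min\{1,\kappa\}})$, where

$$
\kappa=\frac{1-T/k}{1/q+\alpha/p}.\tag{3}
$$

There is an extra factor $\log^{1/q}(1/\varepsilon)$ when $\kappa=1$, $\alpha<1$ and $p<\infty$. Theorem 3.2 shows that these rates, including the logarithm, are optimal over the class (2). The main result, Theorem 2.7, needs no density. It also covers Lipschitz conditional distributions and threshold autoregressions, and it bounds the nested distance itself.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm, and we set

$$
w(z)=\max\{1,|z|\},\qquad W(z,z')=\max\{w(z),w(z')\}.
$$

The history $z$ followed by $\eta$ is denoted by $z\eta$. The law of $\boldsymbol\xi^t$ is $P^t$, and $P_z$ is the conditional law of $\boldsymbol\xi_{t+1}$ given $\boldsymbol\xi^t=z$. A tilde marks the corresponding objects for $\tilde{\boldsymbol\xi}$. The constant $L$ may change from line to line.

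**Definition 1.1** (*Nonanticipative perturbation*). A process $\tilde{\boldsymbol\xi}$ on the same probability space is a nonanticipative perturbation of $\boldsymbol\xi$ if, for each $t<T$, the conditional law of $\boldsymbol\xi_{t+1}$ given $(\boldsymbol\xi^t,\tilde{\boldsymbol\xi}^t)$ is $P_{\boldsymbol\xi^t}$.

The approximations of [10,12] are the special case in which $\tilde{\boldsymbol\xi}_t=f_t(\boldsymbol\xi^t)$ and $(f_t)$ maps the support of $\boldsymbol\xi$ into itself.

**Assumption 1.** For $t=2,\dots,T$, the vector $\boldsymbol\xi_t$ lies almost surely in the closed set
$$U_t=\{\eta:\ D_t(x,\eta)\ne\emptyset\text{ for all }x\in X_{t-1}\}.$$

**Assumption 2.** We have $\|\boldsymbol\xi\|_T<\infty$. For some constant $C$, the value (1) is unchanged when the policies are restricted by $|\boldsymbol x_t|\le Cw(\boldsymbol\xi^t)^{t-1}$, $t=2,\dots,T$.

**Remark 1.2.** For a process in $L_T$, both assumptions follow from the growth condition of [10]; see Assumption 2 and Remark 1.3 there. The restriction in Assumption 2 is harmless if the sets $X_t$ are bounded. We impose both assumptions on $\boldsymbol\xi$ and on $\tilde{\boldsymbol\xi}$, with the same $C$, since otherwise $v(\tilde{\boldsymbol\xi})$ can be infinite.

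## 2. Main results

We use the nested distributions of Pflug [13], with a weight suited to (1). On $\mathcal Z_T=\mathbb R^{s(T-1)}$ take the complete metric
$$d_T(z,z')=|w(z)^{T-1}z-w(z')^{T-1}z'|.$$
It satisfies

$$
\tfrac12W(z,z')^{T-1}|z-z'|\le d_T(z,z')\le T\,W(z,z')^{T-1}|z-z'|.\tag{4}
$$

The upper bound follows from the mean value theorem. For the lower bound, put $u=w(z)^{T-1}$ and $u'=w(z')^{T-1}$, and use
$$2\langle uz-u'z',z-z'\rangle=(u+u')|z-z'|^2+(u-u')(|z|^2-|z'|^2).$$

For $t<T$, let $(\mathcal Z_t,d_t)$ be the space of probability measures on $\mathcal Z_{t+1}$ with finite first moment, under the Kantorovich distance. Put $Y_T(z)=z$, and let $Y_t(z)\in\mathcal Z_t$ be the image of $P_z$ under $\eta\mapsto Y_{t+1}(z\eta)$. Similarly, put $\ell_T=w^T$ and $\ell_t(z)=\int\ell_{t+1}(z\eta)P_z(d\eta)$.

We choose $P_z$ concentrated on $U_{t+1}$, and consider only histories with entries in the sets $U_j$ and with $\ell_t(z)<\infty$. Almost every history has these properties, and so does $P_z$-almost every extension of such a history.

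The nested distance is $\operatorname{dl}(\boldsymbol\xi,\tilde{\boldsymbol\xi})=d_1(Y_1,\tilde Y_1)$. Couplings of image measures lift to couplings of the original measures, so

$$
d_t(Y_t(z),\tilde Y_t(z'))=\inf_\pi\int d_{t+1}(Y_{t+1}(z\eta),\tilde Y_{t+1}(z'\eta'))\,\pi(d\eta,d\eta'),\tag{5}
$$

where $\pi$ couples $P_z$ and $\tilde P_{z'}$. Backward induction with (4) and (5) gives

$$
\tfrac12W(z,z')^{T-1}|z-z'|\le d_t(Y_t(z),\tilde Y_t(z'))\le\ell_t(z)+\tilde\ell_t(z').\tag{6}
$$

The first proposition adapts the nested-distance bound of [14] to model (1). It uses the calm modifications of [10,12] one stage at a time.

**Proposition 2.1.** *If $\boldsymbol\xi$ and $\tilde{\boldsymbol\xi}$ satisfy Assumptions 1 and 2, then*
$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le L\operatorname{dl}(\boldsymbol\xi,\tilde{\boldsymbol\xi}),$$
*where $L$ depends only on $C$ and the deterministic data of (1).*

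**Proof.** A multifunction with convex polyhedral graph is Lipschitz on its domain in the Hausdorff distance $d_H$ [16, Example 9.35]. Hence a nonempty set $\{u\in X_t:A_tu=b\}$ contains a point of norm at most $L(1+|b|)$. We can therefore choose constants $C_t\ge C$ successively, with $|x|_\infty\le C_1$ on $X_1$, such that

$$
\Gamma_t(x,z)=\{u\in D_t(x,z_t):\ |u|_\infty\le C_tw(z)^{t-1}\}
$$

is nonempty whenever $x\in X_{t-1}$ and $|x|_\infty\le C_{t-1}w(z^{t-1})^{t-2}$. All states below satisfy these bounds. Apply the same Lipschitz property to $(b,R)\mapsto\{u\in X_t:A_tu=b,\ |u|_\infty\le R\}$. With $W=W(z,z')$, we obtain

$$
d_H(\Gamma_t(x,z),\Gamma_t(x',z'))\le L\big(W|x-x'|+W^{t-2}|z-z'|\big).\tag{7}
$$

Set $V_T=0$ and

$$
Q_t(x,z)=\min_{u\in\Gamma_t(x,z)}\{\langle c_t(z_t),u\rangle+V_t(u,z)\},\qquad V_{t-1}(x,y)=\int Q_t(x,y\eta)P_y(d\eta).
$$

By induction, $Q_t$ and $V_t$ are measurable, continuous in the decision, and bounded in modulus by $L\ell_t$. The minima are over compact sets and admit measurable selections [16, Theorem 14.37]. By Assumption 2, replacing $D_t$ with $\Gamma_t$ does not change (1). Dynamic programming thus gives $v(\boldsymbol\xi)=\inf_{x\in X_1}\{\langle c_1,x\rangle+V_1(x)\}$, and likewise for $\tilde{\boldsymbol\xi}$.

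Call two stage-$t$ states $(x,z)$ and $(x',z')$ *linked* if $|x-x'|\le L_tW(z,z')^{t-2}|z-z'|$. At $t=1$ this means $x=x'$. By (7), we can choose the $L_t$ successively with the following property. If $(x,y)$ and $(x',y')$ are linked at stage $t-1$, and $z=y\eta$, $z'=y'\eta'$, then every $u\in\Gamma_t(x,z)$ has a partner $u'\in\Gamma_t(x',z')$ such that $(u,z)$ and $(u',z')$ are linked, and conversely.

We claim that linked states satisfy

$$
|V_t(x,z)-\tilde V_t(x',z')|\le L\,d_t(Y_t(z),\tilde Y_t(z')).
$$

This is trivial for $t=T$. Assume it at stage $t$, and take $x,x',z,z',u,u'$ as in the preceding paragraph. The stage costs of $u$ and $u'$ differ by at most $LW^{t-1}|z-z'|$. By (6) and the induction hypothesis,

$$
|Q_t(x,z)-\tilde Q_t(x',z')|\le L\,d_t(Y_t(z),\tilde Y_t(z')).
$$

Integrate against a coupling of $P_y$ and $\tilde P_{y'}$ and use (5). This proves the claim at stage $t-1$. The case $t=1$ gives the proposition. □

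Next we isolate the effect of lost information. Put

$$
N_t(z,z')=d_t(Y_t(z),Y_t(z')).
$$

This function depends only on the law of the original process. Let $\hat{\boldsymbol\xi}^t$ be a conditionally independent copy of $\boldsymbol\xi^t$ given $\tilde{\boldsymbol\xi}^t$. Conditionally independent copies are used for qualitative purposes in the work of Eder and coauthors on adapted topologies [4,7].

**Proposition 2.2.** *Let $\boldsymbol\xi$ and its nonanticipative perturbation $\tilde{\boldsymbol\xi}$ satisfy Assumptions 1 and 2. Then*

$$
\operatorname{dl}(\boldsymbol\xi,\tilde{\boldsymbol\xi})\le T\,\mathbb E\big[W(\boldsymbol\xi,\tilde{\boldsymbol\xi})^{T-1}|\boldsymbol\xi-\tilde{\boldsymbol\xi}|\big]+\sum_{t=2}^{T-1}\mathbb EN_t(\boldsymbol\xi^t,\hat{\boldsymbol\xi}^t).\tag{8}
$$

**Proof.** Write $\boldsymbol Y_t=Y_t(\boldsymbol\xi^t)$ and $\tilde{\boldsymbol Y}_t=\tilde Y_t(\tilde{\boldsymbol\xi}^t)$. Fix $t<T$. Given $(\boldsymbol\xi^t,\tilde{\boldsymbol\xi}^t)$, the conditional law of $\boldsymbol Y_{t+1}$ is $\boldsymbol Y_t$, by Definition 1.1. Let $\boldsymbol Z_t$ be the corresponding conditional law of $\tilde{\boldsymbol Y}_{t+1}$. The conditional joint law couples these two measures, so

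$$
\mathbb E\,d_t(\boldsymbol Y_t,\boldsymbol Z_t)\le\mathbb E\,d_{t+1}(\boldsymbol Y_{t+1},\tilde{\boldsymbol Y}_{t+1}).
$$

Define $\hat{\boldsymbol Y}_t$ and $\hat{\boldsymbol Z}_t$ by substituting $\hat{\boldsymbol\xi}^t$ for $\boldsymbol\xi^t$. As measures,
$$\tilde{\boldsymbol Y}_t=\mathbb E[\boldsymbol Z_t\mid\tilde{\boldsymbol\xi}^t]=\mathbb E[\hat{\boldsymbol Z}_t\mid\boldsymbol\xi^t,\tilde{\boldsymbol\xi}^t].$$
The Kantorovich distance is convex under mixtures. Therefore

$$
\begin{aligned}
\mathbb E\,d_t(\boldsymbol Y_t,\tilde{\boldsymbol Y}_t)
&\le\mathbb E\,d_t(\boldsymbol Y_t,\hat{\boldsymbol Z}_t)
\le\mathbb E\,d_t(\boldsymbol Y_t,\hat{\boldsymbol Y}_t)+\mathbb E\,d_t(\hat{\boldsymbol Y}_t,\hat{\boldsymbol Z}_t)\\
&\le\mathbb EN_t(\boldsymbol\xi^t,\hat{\boldsymbol\xi}^t)+\mathbb E\,d_{t+1}(\boldsymbol Y_{t+1},\tilde{\boldsymbol Y}_{t+1}).
\end{aligned}
$$

Iterate from $t=1$, where $N_1=0$, and apply (4) at $t=T$. □

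**Remark 2.3.** If $\tilde{\boldsymbol\xi}^t$ determines $\boldsymbol\xi^t$ for all $t<T$, the sum in (8) vanishes. Propositions 2.1 and 2.2 then give a linear bound with no regularity condition, as sought in [10]. In general the sum cannot be dropped. The class II modification of [10] projects $\boldsymbol x_t^*(\boldsymbol\xi^t)$ onto the perturbed feasible set, and the result need not be a function of $\tilde{\boldsymbol\xi}^t$.

To estimate the sum, we allow part of each conditional distribution to be moved a short distance and the remainder to be discarded. The discarded mass has to be small only on average.

**Definition 2.4** (*Calmness in the mean*). Let $0<\alpha\le1$ and $1\le p,q\le\infty$. The process $\boldsymbol\xi$ is $(\alpha,p,q)$-calm with constant $J$ if the following objects exist for each $t=2,\dots,T-1$:

- Borel functions $\gamma_\delta\ge0$, $\delta\in2^{\mathbb Z}$, with $\|\gamma_\delta(\boldsymbol\xi^t)\|_q\le J$;
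- for $z,z'$ in a Borel set of full $P^t$-measure, measures $\pi_{z,z'}$ on $\mathbb R^s\times\mathbb R^s$ with marginals $(1-\beta)P_z$ and $(1-\beta')P_{z'}$, where $0\le\beta,\beta'\le1$.

These objects are required to be Borel in all their variables and to satisfy

$$
\|\eta-\eta'\|_{L_p(\pi_{z,z'})}\le J|z-z'|,\tag{9}
$$

$$
\max\{\|\beta\|_{L_q(P_z)},\|\beta'\|_{L_q(P_{z'})}\}\le\delta^\alpha(\gamma_\delta(z)+\gamma_\delta(z'))\quad\text{whenever }|z-z'|\le\delta.\tag{10}
$$

The process is *uniformly* calm if $\gamma_\delta$ can be chosen independently of $\delta$.

Inequality (10) is modelled on Hajłasz's pointwise description of Sobolev functions [8]. Gaussian averages were used to prove such inequalities in [2].

**Proposition 2.5.**

*(a) If (2) holds, then $\boldsymbol\xi$ is $(\alpha,p,q)$-calm for every $p$, with $J$ depending only on $I,q,s,T$. It is uniformly calm if $\alpha=1<q$.*

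*(b) If $p<\infty$ and the maps $z\mapsto P_z$ are Lipschitz in the $p$-Wasserstein distance, then $\boldsymbol\xi$ is uniformly $(1,p,\infty)$-calm.*

*(c) For $t=2,\dots,T-1$, let $\boldsymbol\xi_{t+1}=\Phi_t(\boldsymbol\xi^t)+\boldsymbol\zeta_{t+1}$ with $\boldsymbol\zeta_{t+1}$ independent of $\boldsymbol\xi^t$. Suppose that $\Phi_t$ is Lipschitz on each cell of a finite Borel partition, and that $\boldsymbol\xi^t$ lies within distance $\delta$ of the cell boundaries with probability $O(\delta)$. Then $\boldsymbol\xi$ is $(1,p,1)$-calm for every $p$.*

**Proof.** (a) Fix $t$, and let $\rho_{t+1}(z,\eta)$ be the density of $\boldsymbol\xi^{t+1}$. Regard $\phi(z)=\rho_{t+1}(z,\cdot)^{1/q}$ as an element of $L_q$ in the variable $\eta$, with norm $\|\cdot\|$. Set it to zero on the null set where its norm is infinite. Then $P^t$ has density $\|\phi(z)\|^q$, and $P_z$ has density $\bar\phi(z)^q$, where $\bar\phi=\phi/\|\phi\|$.

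The function $\rho_{t+1}^{1/q}$ is the $L_q$ norm of $\rho^{1/q}$ in the later variables. Hence (2) and the reverse triangle inequality give

$$
\Big(\int\|\phi(z+h)-\phi(z)\|^q\,dz\Big)^{1/q}\le I|h|^\alpha.\tag{11}
$$

Let $\boldsymbol G$ be a standard normal vector in $\mathbb R^{s(t-1)}$, and put

$$
g_\delta(z)=\delta^{-\alpha}\,\mathbb E\|\phi(z+\delta\boldsymbol G)-\phi(z)\|.
$$

By (11) and Minkowski's inequality, $\|g_\delta\|_{L_q(dz)}\le I\sqrt{sT}$.

If $|z-z'|\le\delta$, the laws of $z+\delta\boldsymbol G$ and $z'+\delta\boldsymbol G$ have a common part of mass greater than $1/2$. Integrate
$$\|\phi(z)-\phi(z')\|\le\|\phi(z)-\phi(y)\|+\|\phi(y)-\phi(z')\|$$
in $y$ over this common part. We get $\|\phi(z)-\phi(z')\|\le2\delta^\alpha(g_\delta(z)+g_\delta(z'))$. Consequently,

$$
\|\bar\phi(z)-\bar\phi(z')\|\le\frac{2\|\phi(z)-\phi(z')\|}{\max\{\|\phi(z)\|,\|\phi(z')\|\}}
\le4\delta^\alpha\Big(\frac{g_\delta(z)}{\|\phi(z)\|}+\frac{g_\delta(z')}{\|\phi(z')\|}\Big).
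$$

Let $\pi_{z,z'}$ be the measure on the diagonal with marginals $P_z\wedge P_{z'}$. Then (9) is trivial. Where $\bar\phi(z)>0$,

$$
\beta=\big(1-(\bar\phi(z')/\bar\phi(z))^q\big)^+\le q\,|\bar\phi(z)-\bar\phi(z')|/\bar\phi(z).
$$

So $\|\beta\|_{L_q(P_z)}\le q\|\bar\phi(z)-\bar\phi(z')\|$, and the same holds for $\beta'$. This proves (10) with $\gamma_\delta=4qg_\delta/\|\phi\|$. The denominator cancels against the density of $P^t$, so $\|\gamma_\delta(\boldsymbol\xi^t)\|_q\le4qI\sqrt{sT}$.

Now let $\alpha=1<q$. Fix $h$ and put $u_j(z)=2^j\|\phi(z+2^{-j}h)-\phi(z)\|$ for $j\in\mathbb Z$. For $j\le l$, the triangle inequality gives

$$
u_j(z)\le2^{j-l}\sum_{i=0}^{2^{l-j}-1}u_l(z+i2^{-l}h).
$$

The dominated ergodic theorem [11, §1.6] says that, for a measure-preserving map of a $\sigma$-finite space, the supremum of the ergodic averages of $u$ has $L_q$ norm at most $\frac q{q-1}\|u\|_q$. Apply it to translation by $2^{-l}h$, use (11), and let $l\to\infty$. We obtain $\|\sup_ju_j\|_q\le\frac q{q-1}I|h|$. Averaging over $h=\boldsymbol G$ gives $\|\sup_\delta g_\delta\|_q\le\frac q{q-1}I\sqrt{sT}$. Thus $\sup_\delta g_\delta$ can replace $g_\delta$.

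(b) Take a measurable family of optimal couplings [17, Corollary 5.22], with $\beta=\beta'=0$.

(c) If $z$ and $z'$ lie in the same cell, couple $P_z$ and $P_{z'}$ by using the same noise. Otherwise put $\pi_{z,z'}=0$. Take $\gamma_\delta=1/\delta$ within distance $\delta$ of the cell boundaries, and $\gamma_\delta=0$ elsewhere. □

For $T<k\le\infty$, let $\kappa\in(0,\infty]$ be given by (3), with $1/\infty=0$. Define

$$
\sigma=(1-T/k)^{-1},\qquad r=(1/q+\alpha/p)^{-1},\qquad\theta=\alpha\min\{1,\kappa\},
$$

so that $\kappa=r/\sigma$.

**Lemma 2.6.** *On a measure space with $\nu$ of total mass at most one, let $0\le\beta\le1$ and $\tau\ge0$. Suppose that $0<\varepsilon\le1/2$ and*

$$
\|\tau\|_p\le K\varepsilon,\qquad\|\beta\mathbf 1_{\{\tau\le\delta\}}\|_q\le K\delta^\alpha\quad\text{for all }\delta>0.
$$

*Then $\|\beta\|_\sigma\le L\varepsilon^\theta$, with an additional factor $\log^{1/q}(1/\varepsilon)$ if $\kappa=1$ and $p<\infty$. That factor is unnecessary if also $\|\beta\tau^{-\alpha}\|_q\le K$, where $0/0=0$. The constant $L$ depends only on $K$ and the exponents.*

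**Proof.** If $p=\infty$, the hypotheses give $\|\beta\|_r\le L\varepsilon^\alpha$ directly. If $\|\beta\tau^{-\alpha}\|_q\le K$, Hölder's inequality gives the same bound, even when $r<1$. Both cases follow, because $\|\beta\|_\sigma\le\|\beta\|_r^{\min\{1,r/\sigma\}}$.

Let $p<\infty$ and put $\delta_*=\varepsilon^{r/q}\ge\varepsilon$. Markov's inequality gives

$$
\nu(\tau>\delta_*)\le K^p(\varepsilon/\delta_*)^p=K^p\varepsilon^{\alpha r}\le K^p\varepsilon^{\theta\sigma}.
$$

It remains to integrate $\beta^\sigma$ over $\{\tau\le\delta_*\}$. If $\sigma\ge q$, this integral is at most $K^q\delta_*^{\alpha q}=K^q\varepsilon^{\alpha r}$, and we are done.

If $\sigma<q$, let $j_0$ be the least integer with $2^{j_0}\varepsilon\ge\delta_*$. Put $S_0=\{\tau\le\varepsilon\}$ and $S_j=\{2^{j-1}\varepsilon<\tau\le2^j\varepsilon\}$ for $j\ge1$. The numbers $b_j=2^{jp}\nu(S_j)$ have sum at most $1+(2K)^p$. Hölder's inequality on each $S_j$ yields

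$$
\int_{\{\tau\le\delta_*\}}\beta^\sigma d\nu\le K^\sigma\varepsilon^{\alpha\sigma}\sum_{j=0}^{j_0}2^{jp(1/\kappa-1)}\,b_j^{1-\sigma/q}.
$$

For $\kappa>1$, the sum is bounded. For $\kappa<1$, it is at most $L(\delta_*/\varepsilon)^{p(1/\kappa-1)}=L\varepsilon^{\alpha r-\alpha\sigma}$. For $\kappa=1$, Hölder's inequality bounds it by $L(j_0+1)^{\sigma/q}\le L\log^{\sigma/q}(1/\varepsilon)$. Taking $\sigma$-th roots finishes the proof. □

We can now prove the main result. The stagewise coupling in its proof extends the one used for adapted total variation in [1,6].

**Theorem 2.7.** *Let $\boldsymbol\xi$ be $(\alpha,p,q)$-calm with constant $J$, and let $\tilde{\boldsymbol\xi}$ be a nonanticipative perturbation of it. Suppose that both processes satisfy Assumptions 1 and 2, that $\|\boldsymbol\xi\|_k,\|\tilde{\boldsymbol\xi}\|_k\le M$ for some $k\in(T,\infty]$, and that $\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_p\le\varepsilon\le1/2$. Then*

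$$
|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|+\operatorname{dl}(\boldsymbol\xi,\tilde{\boldsymbol\xi})\le L\,\varepsilon^{\alpha\min\{1,\kappa\}}.
$$

*If $\kappa=1$, $p<\infty$ and the calmness is not uniform, the right-hand side is multiplied by $\log^{1/q}(1/\varepsilon)$. The constant $L$ depends only on $C,J,M$, the exponents and the deterministic data of (1).*

**Proof.** By Propositions 2.1 and 2.2, it suffices to bound the right-hand side of (8). Write $\tau=|z-z'|$.

Consider first a measure $\mu$ of mass at most one on pairs of paths, with $\|W\|_k\le1+2M$ and $\|\tau\|_p\le L\varepsilon$. We have $\tau\le2W$, $\theta\le1$ and $\theta/p\le1-T/k$. Hence (4) and Hölder's inequality give

$$
\int d_T\,d\mu\le T\int W^{T-1}\tau\,d\mu\le2T\int W^{T-\theta}\tau^\theta d\mu\le L\varepsilon^\theta.\tag{12}
$$

Taking for $\mu$ the law of $(\boldsymbol\xi,\tilde{\boldsymbol\xi})$ bounds the first term of (8).

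Fix $t\in\{2,\dots,T-1\}$, and let $\mu_t$ be the law of $(\boldsymbol\xi^t,\hat{\boldsymbol\xi}^t)$. Both its marginals are $P^t$, and $\|\tau\|_{L_p(\mu_t)}\le2\varepsilon$. For $j=t,\dots,T-1$, let $\mu_{j+1}$ be the image of $\mu_j(dz,dz')\pi_{z,z'}(d\eta,d\eta')$ under $(z,z',\eta,\eta')\mapsto(z\eta,z'\eta')$. By induction and (9), both marginals of $\mu_j$ are dominated by $P^j$, and

$$
\|\tau\|_{L_p(\mu_j)}\le2(1+J)^{j-t}\varepsilon.
$$

The remainders $\beta P_z$ and $\beta'P_{z'}$ have equal mass. Adding any coupling of them to $\pi_{z,z'}$ gives a coupling of $P_z$ and $P_{z'}$. Apply (5) and the upper bound in (6) to two copies of $\boldsymbol\xi$, and integrate against $\mu_j$. This gives

$$
\int N_j\,d\mu_j\le\int N_{j+1}\,d\mu_{j+1}+\int\ell_{j+1}(z\eta)\beta\,d\nu_j+\int\ell_{j+1}(z'\eta')\beta'\,d\nu_j',\tag{13}
$$

where $\nu_j=\mu_j(dz,dz')P_z(d\eta)$ and $\nu_j'=\mu_j(dz,dz')P_{z'}(d\eta')$.

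Under $\nu_j$, the distribution of $z\eta$ is dominated by $P^{j+1}$. Jensen's inequality therefore gives $\|\ell_{j+1}\|_{L_{k/T}(\nu_j)}\le(1+M)^T$. The exponent conjugate to $k/T$ is $\sigma$, so the second term on the right of (13) is at most $(1+M)^T\|\beta\|_{L_\sigma(\nu_j)}$.

By (10), after rounding $\delta$ up to a power of two,

$$
\|\beta\mathbf 1_{\{\tau\le\delta\}}\|_{L_q(\nu_j)}\le4J\delta^\alpha\qquad(\delta>0).
$$

In the uniform case we may round $\tau$ pointwise, and obtain $\|\beta\tau^{-\alpha}\|_{L_q(\nu_j)}\le4J$. Lemma 2.6 now bounds the second term on the right of (13) by the asserted rate. The third term is symmetric.

Finally, sum (13) over $j=t,\dots,T-1$, and apply (12) to $\int N_T\,d\mu_T=\int d_T\,d\mu_T$. This bounds $\mathbb EN_t(\boldsymbol\xi^t,\hat{\boldsymbol\xi}^t)$ by the asserted rate. □

**Corollary 2.8.** *Assume the hypotheses of Theorem 2.7, with (2) in place of calmness. Then $|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le L\Psi(\varepsilon)$, where $L$ depends on $I$ instead of $J$ and*

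$$
\Psi(\varepsilon)=\begin{cases}\varepsilon^\alpha\log^{1/q}(1/\varepsilon),&\text{if }\kappa=1,\ \alpha<1,\ p<\infty,\\ \varepsilon^{\alpha\min\{1,\kappa\}},&\text{otherwise}.\end{cases}
$$

*In particular, the bound is linear if $\alpha=1$ and $1/p+1/q+T/k\le1$.*

**Proof.** Apply Proposition 2.5(a). If $\kappa=\alpha=1$ and $p<\infty$, then $q>1$, so the calmness is uniform. □

**Remark 2.9.** For bounded data ($k=\infty$), the exponent depends on neither $T$ nor $s$. Three cases are worth recording.

- Lipschitz conditional distributions give a linear bound in $L_1$. This is the bounded case of Küchler's theorem [12], without his condition on supports.
- Finite Fisher information gives a linear bound in $L_2$.
- Densities of bounded variation, and the threshold models of Proposition 2.5(c), give the rate $\varepsilon^{p/(p+1)}$ in $L_p$ and a linear bound in $L_\infty$.

## 3. Two examples

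Small perturbations are known to be able to destroy information [9]. The first example shows that this can happen at an arbitrarily slow rate for one fixed process.

**Example 3.1.** Let $T=3$ and minimize $\mathbb E[\boldsymbol\xi_3\boldsymbol x_3]$ subject to $\boldsymbol x_3=\boldsymbol x_2\in[0,1]$. The feasible sets are bounded and the recourse is complete. Assumptions 1 and 2, and the recourse and growth assumptions of [10], thus hold for every bounded process.

Let $\varpi$ be any positive nondecreasing function with $\varpi(0+)=0$. For $j\ge1$, choose $\delta_j$ so that $\varpi(\delta_j)\le4^{-j}$ and $2^{-j}/\delta_j$ is an even integer. Let $\boldsymbol\xi_2$ be uniform on $(0,1)$. Divide $[2^{-j},2^{1-j})$ into intervals of length $\delta_j$, and let $\boldsymbol\xi_3$ equal $1$ and $-1$ alternately as $\boldsymbol\xi_2$ runs through them. Then $v(\boldsymbol\xi)=-1/2$.

For a given $j$, group these intervals into consecutive pairs. Replace $\boldsymbol\xi_2$ on each pair by the midpoint of the pair, and change nothing else. This is an approximation in the sense of [10,12], since a midpoint followed by either sign belongs to the support of $\boldsymbol\xi$. On the altered pairs the conditional mean of $\boldsymbol\xi_3$ is zero. Hence

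$$
\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_\infty\le\delta_j,\qquad v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)=2^{-j-1}\ge2^{j-1}\varpi(\delta_j).
$$

So no bound $L\varpi(\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_\infty)$ holds, even with $L$ depending on $\boldsymbol\xi$. As the data are bounded, this also excludes every bound by a polynomially weighted mean of $|\boldsymbol\xi-\tilde{\boldsymbol\xi}|$.

The second example shows that Corollary 2.8 is sharp. Let $s=2$ and $\boldsymbol\xi_t=(\boldsymbol a_t,\boldsymbol b_t)$, and consider

$$
\min\ \mathbb E[\boldsymbol b_T\boldsymbol x_T]\quad\text{subject to}\quad0\le\boldsymbol x_2\le\boldsymbol a_2,\qquad\boldsymbol x_t=\boldsymbol a_t\boldsymbol x_{t-1}\quad(3\le t\le T).\tag{14}
$$

With a slack variable this has the form (1). Every process in $L_T$ with $\boldsymbol a_2\ge0$ satisfies Assumptions 1 and 2, with $C=1$.

**Theorem 3.2.** *Fix $T\ge3$, $\alpha\in(0,1]$, $q\in[1,\infty)$, $p\in[1,\infty]$ and $k\in(T,\infty]$. There are $I,M,c>0$ with the following property. For every sufficiently small $\varepsilon>0$, there exist a process $\boldsymbol\xi$ satisfying (2) and an approximation $\tilde{\boldsymbol\xi}$ in the sense of [10,12], with $\tilde{\boldsymbol a}_2=\boldsymbol a_2\ge1$, such that for program (14)*

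$$
\|\boldsymbol\xi\|_k,\|\tilde{\boldsymbol\xi}\|_k\le M,\qquad\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_p\le\varepsilon,\qquad v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)\ge c\,\Psi(\varepsilon).
$$

*Consequently, a linear bound holds uniformly over the class in Corollary 2.8, for all programs (1), if and only if $\alpha=1$ and $1/p+1/q+T/k\le1$.*

**Proof.** *The process.* Choose a Lipschitz function $\psi\ge0$ that is positive exactly on $(0,1)$, is constant on $[1/4,3/4]$, and has $\int\psi^q=1$. Each occurrence of $\boldsymbol\zeta$ below denotes a new independent variable with density $\psi^q$.

Select a block $i\in\{0,\dots,H\}$ with probability $\omega_i$. Block $i$ has parameters $\Lambda_i\ge1$, $e_i\in[0,1/2]$ and $\delta_i\in(0,2^{-i-1}]$. Block $0$ takes the remaining probability and has $\Lambda_0=1$ and $e_0=0$. In block $i$, put

$$
\boldsymbol b_2=2^{-i}(1+\boldsymbol\zeta),\quad\boldsymbol b_t=\boldsymbol\zeta\ \ (2<t<T),\quad\boldsymbol a_t=\Lambda_i+\boldsymbol\zeta\ \ (2\le t<T),\quad\boldsymbol a_T=\Lambda_i.
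$$

Given these variables, let $\boldsymbol b_T=\pm\Lambda_i$ with probabilities $\frac12(1\pm e_i\sin(2\pi\boldsymbol b_2/\delta_i))$. Note that $\boldsymbol b_2$ identifies the block.

*Condition (2).* Use counting measure on the finitely many last-stage values. Then $\rho^{1/q}$ is a sum of functions $\phi_i$, one for each block, which are positive on disjoint sets. At any point, at most two of the differences $\phi_i(\cdot+h)-\phi_i$ are nonzero. Estimating the factors of $\phi_i$ separately gives

$$
\|\rho^{1/q}(\cdot+h)-\rho^{1/q}\|_q^q\le L\sum_{i=0}^H\omega_i\Big(2^{iq}\min\{1,|h|\}^q+e_i^q\min\{1,|h|/\delta_i\}^q\Big).
$$

Our choices will keep $\sum_i\omega_i2^{iq}$ bounded and will satisfy $\omega_i^{1/q}e_i\le\delta_i^\alpha$. So (2) follows once

$$
\sum_{i=1}^H\delta_i^{\alpha q}\min\{1,|h|/\delta_i\}^q\le L|h|^{\alpha q}.
$$

This holds if $H=1$. It also holds if $\alpha<1$ and the $\delta_i$ form a geometric progression with a fixed ratio greater than one: sum separately over $\delta_i\le|h|$ and $\delta_i>|h|$.

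*The approximation.* For $i\ge1$, fill $2^{-i}[5/4,7/4]$ from the left with as many disjoint intervals of length $\delta_i$ as fit. They cover at least half of it. On each of them, replace $\boldsymbol b_2$ by the midpoint, and change nothing else. This maps the support into itself, and

$$
\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_p\le\Big(\sum_{i\ge1}\omega_i\delta_i^p\Big)^{1/p},\qquad\|\boldsymbol\xi\|_k,\|\tilde{\boldsymbol\xi}\|_k\le L\Big(\sum_{i\ge0}\omega_i\Lambda_i^k\Big)^{1/k},
$$

with maxima in place of sums for infinite exponents.

The only free decision in (14) is $\boldsymbol x_2$. In block $i$, its conditional unit cost is

$$
(\Lambda_i+\mathbb E\boldsymbol\zeta)^{T-3}\Lambda_i^2\,e_i\sin(2\pi\boldsymbol b_2/\delta_i).
$$

Each altered interval is a full period of the sine, and $\boldsymbol b_2$ is uniform on it. The approximation therefore makes this unit cost zero on the altered intervals and leaves it unchanged elsewhere. Given the block, these intervals have probability at least $\psi(1/2)^q/4$. The negative part of the sine has mean $1/\pi$, and $\boldsymbol a_2\ge\Lambda_i$. Hence

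$$
v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)\ge\frac{\psi(1/2)^q}{4\pi}\sum_{i=1}^H\omega_ie_i\Lambda_i^T.\tag{15}
$$

*The parameters.* If $\Psi(\varepsilon)=\varepsilon^\alpha$, take
$$H=1,\qquad\omega_1=1/2,\qquad\Lambda_1=1,\qquad\delta_1=\varepsilon,\qquad e_1=\varepsilon^\alpha.$$
The sum in (15) is $\varepsilon^\alpha/2$.

If $\kappa<1$, take
$$H=1,\qquad\omega_1=\varepsilon^{\alpha r},\qquad\Lambda_1=\omega_1^{-1/k},\qquad\delta_1=\varepsilon^{r/q},\qquad e_1=1/2.$$
Then $\omega_1^{1/p}\delta_1=\varepsilon$, and the sum in (15) is $\omega_1^{1-T/k}/2=\varepsilon^{\alpha\kappa}/2$.

If $\kappa=1$, $\alpha<1$ and $p<\infty$, take $H=\lfloor c_0\log(1/\varepsilon)\rfloor$ and, for $1\le i\le H$,

$$
\omega_i=2^{-(q+1)i},\quad\delta_i=\varepsilon(H\omega_i)^{-1/p},\quad e_i=\delta_i^\alpha\omega_i^{-1/q},\quad\Lambda_i=\max\{1,(H\omega_i)^{-1/k}\}.
$$

For a small fixed $c_0>0$ and all small $\varepsilon$, we have $\delta_i\le2^{-i-1}$ and $e_i\le1/2$. Also $\sum_{i\ge1}\omega_i\delta_i^p=\varepsilon^p$, and the $L_k$ norms are bounded. Since $1/q+\alpha/p+T/k=1$, each term of the sum in (15) is at least $\varepsilon^\alpha H^{1/q-1}$. The sum is thus at least $\varepsilon^\alpha H^{1/q}$.

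In all three cases the conditions imposed on the parameters hold with constants independent of $\varepsilon$, and (15) gives the theorem. □

## References

[1] B. Acciaio, S. Hou, G. Pammer, Estimating causal distances with non-causal ones, arXiv:2506.22421.

[2] L. Ambrosio, E. Bruè, D. Trevisan, Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces, Adv. Math. 339 (2018) 426–452.

[3] J. Backhoff, D. Bartl, M. Beiglböck, J. Wiesel, Estimating processes in adapted Wasserstein distance, Ann. Appl. Probab. 32 (2022) 529–550.

[4] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck, M. Eder, All adapted topologies are equal, Probab. Theory Related Fields 178 (2020) 1125–1172.

[5] J. Blanchet, M. Larsson, J. Park, J. Wiesel, Bounding adapted Wasserstein metrics, arXiv:2407.21492.

[6] S. Eckstein, G. Pammer, Computational methods for adapted optimal transport, Ann. Appl. Probab. 34 (2024) 675–713.

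[7] M. Eder, Compactness in adapted weak topologies, preprint, 2019.

[8] P. Hajłasz, Sobolev spaces on an arbitrary metric space, Potential Anal. 5 (1996) 403–415.

[9] H. Heitsch, W. Römisch, C. Strugarek, Stability of multistage stochastic programs, SIAM J. Optim. 17 (2006) 511–525.

[10] J. Jiang, Z. Chen, Quantitative stability of multistage stochastic programs via calm modifications, Oper. Res. Lett. 46 (2018) 543–547.

[11] U. Krengel, Ergodic Theorems, de Gruyter, Berlin, 1985.

[12] C. Küchler, On stability of multistage stochastic programs, SIAM J. Optim. 19 (2008) 952–968.

[13] G.Ch. Pflug, Version-independence and nested distributions in multistage stochastic optimization, SIAM J. Optim. 20 (2009) 1406–1420.

[14] G.Ch. Pflug, A. Pichler, A distance for multistage stochastic optimization models, SIAM J. Optim. 22 (2012) 1–23.

[15] G.Ch. Pflug, A. Pichler, Approximation of multistage stochastic processes, arXiv:2611.35763.

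[16] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[17] C. Villani, Optimal Transport: Old and New, Springer, Berlin, 2009.

[18] Z. Yang, Z. Chen, H. Xu, Stability analysis of an integrated multistage stochastic programming and Markov decision process problem, arXiv:2509.22194.
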